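# The Number of Linear Programs Needed to Approximate All Two-Dimensional Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Müller, Serrano, and Gleixner strengthen the relaxation of a bilinear term by enclosing a two-dimensional projection of the linear relaxation in a polygon of at most twice its area. For all pairs among $n$ variables, their method solves up to $2n^2$ linear programs (LPs). We determine how far this number can be reduced when the relaxation is accessed only through LPs, each of which returns an optimal point and one aggregated inequality. Every fixed area factor below $3$ requires $\Omega(n^2)$ LPs, so their count is optimal up to a constant. The threshold $3$ is sharp. For every fixed integer $k\ge1$ and $\varepsilon>0$, a randomized algorithm attains the factor $2k-1+\varepsilon$ for all pairs with $O(n^{1+1/k}\log^3 n)$ LPs in expectation. Conversely, every fixed factor below $2k+1$ requires $\Omega(n^{1+1/k})$ LPs for $k\in\{1,2,3,5\}$, and for all $k$ if the girth conjecture of Erdős holds. The algorithm rests on a sharp area inequality for compositions of a convex relation with its inverse.

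## 1 Introduction

Consider a nonconvex quadratically constrained program in bounded variables $x_1,\dots,x_n$, in which each product is represented by a constraint $X_{ij}=x_ix_j$. A spatial branch-and-bound solver maintains a linear relaxation
$$\mathcal X=\{(x,X)\mid A_1x+A_2X\le d\}.$$
Let $K\subseteq\mathbb R^n$ be the projection of $\mathcal X$ onto the $x$-variables, and let $K_{ij}$ be its projection onto $(x_i,x_j)$. Any polygon $P_{ij}\supseteq K_{ij}$ can replace the bounding box when $x_ix_j$ is convexified or propagated. We call a family of such polygons an *$\alpha$-approximation* if
$$\operatorname{Vol}(P_{ij})\le\alpha\operatorname{Vol}(K_{ij})\qquad\text{for all } i<j,$$
where $\operatorname{Vol}$ denotes area.

Müller, Serrano, and Gleixner [11, Theorem 1] obtain a $2$-approximation from $2n$ LPs for optimization-based bound tightening (OBBT) and four LPs for each pair. This makes $2n^2$ LPs in total. They point out that the number of pairs can make the method too expensive, and they control the effort by filtering and working limits. We ask whether it is necessary to pay for each pair.

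A simple example suggests that pairs can share work. Split the variables into two groups $A$ and $B$, and let
$$K=\{x\in[-1,1]^n\mid |x_a-x_b|\le r\ \text{ for all } a\in A,\ b\in B\}.$$
Write $\bar x_A$ and $\bar x_B$ for the averages of the groups. With $O(n)$ LPs one finds that
$$|x_a-\bar x_B|\le r,\qquad |\bar x_B-\bar x_A|\le r,\qquad |\bar x_A-x_b|\le r .$$
Hence $|x_a-x_b|\le 3r$ for all $a$ and $b$. For small $r$, this loses a factor of almost $3$ in area. It turns out that $3$ is exactly the threshold for a subquadratic number of LPs over arbitrary polytopes.

Our first contribution is geometric. Chaining $2k-1$ copies of a convex two-variable constraint in alternating directions increases its area by a factor of at most $2k-1$, whatever its shape (Theorem 1). The second is a lower bound on the number of LPs. It allows adaptive and randomized methods, dense objectives, and arbitrary side constraints (Theorem 2). The third is an algorithm that attains the factor $2k-1+\varepsilon$ with $O(n^{1+1/k}\log^3n)$ LPs in expectation, however thin the projections are (Theorem 3).

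In the access model of Section 2, these results determine the worst-case number of LPs for fixed $\alpha$ as follows, up to a factor $O(\log^3 n)$.

| Area factor | Number of LPs | Assumption |
|---|---|---|
| $1<\alpha<3$ | $n^2$ | none |
| $3<\alpha<5$ | $n^{3/2}$ | none |
| $5<\alpha<7$ | $n^{4/3}$ | none |
| $9<\alpha<11$ | $n^{6/5}$ | none |
| $2k-1<\alpha<2k+1$ | $n^{1+1/k}$ | girth conjecture, for the lower bound only |

Section 2 reviews earlier work and defines the model. Section 3 proves the area inequality, Section 4 the lower bound, and Section 5 the upper bound. Section 6 concludes.

## 2 Background

**Projections for bilinear terms.** The polygons of [11] serve as input to Locatelli's algorithm [10] for the envelopes of $x_ix_j$. Recent work uses nonconvex domains. Göß et al. [7] compute envelopes over nonconvex polygons, and Zhu, He, and Tawarmalani [16] work with unions of boxes. A single planar convex set can be approximated to any fixed accuracy with a constant number of probes, for example by the sandwich algorithm [14]. Applied pair by pair, this again takes order $n^2$ LPs. We are not aware of an earlier subquadratic bound for a constant area factor, or of a superlinear lower bound.

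**Filtering.** An optimal point of one LP can show that other LPs are useless. This is exploited for OBBT in [6] and for projections in [11]. Our algorithm chooses its LPs so that, on average, each one provably disposes of many pairs.

**Spanners and girth.** Let $\gamma_k(n)$ be the largest number of edges in a bipartite graph on $n$ vertices without cycles of length at most $2k$. Clearly $\gamma_1(n)=\lfloor n^2/4\rfloor$. The girth conjecture of Erdős [5] states that $\gamma_k(n)=\Omega(n^{1+1/k})$ for every fixed $k$. It holds for $k=2$ [13] and for $k=3,5$ [2]. For every fixed $k$, we have $\gamma_k(n)=\Omega(n^{1+2/(3k)})$ [9].

The trade-off between the factor $2k-1$ and the size $n^{1+1/k}$ is classical for graph spanners [1] and distance oracles [15], and so is the use of high girth for lower bounds. Those results do not settle our question, for three reasons. A projection is a shape rather than a number. One inequality can aggregate many edges. Most importantly, a spanner is built from a known metric, whereas we pay for learning it. Distance queries alone cannot help, since finding one very close pair in an otherwise uniform metric takes $\Omega(n^2)$ of them.

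We borrow several further techniques. Random centers come from Thorup and Zwick [15]. The classification of walks as light or heavy is adapted from Conlon, Janzer, and Lee [3], and Lemma 2 is the matching argument of Pyber, Rödl, and Szemerédi [12]. Separating scales by a coarse spanning tree is standard in metric algorithms, see [8]. Our lower bound shows that each dense inequality cuts off few test points, a strategy that Dey, Iroume, and Molinaro [4] use for a different approximation problem.

**Counting linear programs.** Let $K\subseteq\mathbb R^n$ be a nonempty polytope. An *LP call* specifies a linear program consisting of the constraint $x\in K$, any number of further variables and explicit linear constraints, and any linear objective. The answer consists of

1. the optimal value and, if one exists, an optimal solution, and
2. one inequality valid for $K$ such that the optimal value is unchanged when $x\in K$ is replaced by this inequality.

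The inequality is what one gets by aggregating the rows of the relaxation with the dual multipliers. If several answers are correct, any of them may be returned. OBBT and the LPs of [11] are LP calls.

An algorithm knows $n$ and accesses $K$ only through LP calls. All other computation is free. Let $Q(n,\alpha)$ be the least worst-case expected number of calls of a randomized algorithm that, for every $K$, returns an $\alpha$-approximation with probability at least $2/3$.

## 3 Zigzag relaxations

All polygons are compact and convex, and may be degenerate. Put $I=[-1,1]$. A polygon $R\subseteq I^2$ is *tight* if it touches all four sides of $I^2$. After OBBT and rescaling, every projection onto two variables that are not fixed is tight.

### 3.1 Chaining a constraint

For a tight polygon $R$, let $\Gamma_R$ be the infinite bipartite graph on a left and a right copy of $I$, in which left $s$ is adjacent to right $t$ if $(s,t)\in R$. For odd $j$, define the *zigzag*
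$$Z_j(R)=\{(s,t)\mid \Gamma_R\text{ has a walk of length $j$ from left $s$ to right $t$}\}.$$
Thus $Z_1(R)=R$, and $Z_3(R)$ consists of the fourth corners of axis-parallel rectangles with three corners in $R$. The walks of length $j$ form a polytope, so $Z_j(R)$ is a polygon. A walk can be padded by going back and forth, so $Z_j(R)\subseteq Z_{j+2}(R)$.

### 3.2 Volume bound

**Theorem 1.** For every tight polygon $R$ and every integer $k\ge1$,
$$\operatorname{Vol}(Z_{2k-1}(R))\le(2k-1)\operatorname{Vol}(R).$$
The factor cannot be improved.

*Proof.* The strip
$$R_r=\{(s,t)\in I^2\mid |s-t|\le r\}\tag{1}$$
has area $4r-r^2$ for $r\le2$, and $Z_j(R_r)=R_{jr}$. Letting $r\to0$ shows that the factor cannot be improved.

For the inequality, we first bound the area gained to the upper left of $R$. Let
$$g(s)=\max\{t'\mid (s',t')\in R,\ s'\le s\},\qquad f(t)=\max\{s'\mid (s',t')\in R,\ t'\le t\}.$$
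Both functions map $I$ to $I$ and take the value $1$ at $1$. They are continuous, piecewise linear, concave, and nondecreasing. The same therefore holds for $\tau=f\circ g$ and for $b_i=g\circ\tau^i$, $i\ge0$.

Since $\tau(s)\ge s$, we have $b_{i+1}=b_i\circ\tau\ge b_i$. Following a walk step by step shows that $t\le b_i(s)$ for all $(s,t)\in Z_{2i+1}(R)$.

Let $\xi_i$ be the least $s$ with $b_i(s)=1$. By concavity, $b_i$ is strictly increasing on $[-1,\xi_i]$. Put
$$\Omega_i=\{(s,t)\in I^2\mid b_i(s)<t<b_{i+1}(s)\}.$$

**Claim.** $\operatorname{Vol}(\Omega_i)\le\operatorname{Vol}(R\cap\{s\le\xi_0\})$ for all $i\ge0$.

Map $(s,t)\in\Omega_i$ to $(s',t')=(b_i^{-1}(t),b_i(s))$. Since $b_i(s)<b_i(s')<b_i(\tau(s))\le1$, we have
$$s<s'<\min\{\tau(s),\xi_i\}.$$
The map is injective and piecewise affine. Its Jacobian has absolute value $b_i'(s)/b_i'(s')$, which is at least $1$ by concavity. Hence it does not decrease area.

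If $i\ge1$, then
$$b_{i-1}(s')\le b_{i-1}(\tau(s))=t'<b_i(s').$$
So the image lies in $\Omega_{i-1}$ up to a null set.

Let $i=0$. Because $g$ is strictly increasing on $[-1,\xi_0]$, the points $(s,t')=(s,g(s))$ and $(s',t)=(s',g(s'))$ belong to $R$. By the definition of $f$, so does a point $(\tau(s),t'')$ with $t''\le t'$. The segment from $(s,t')$ to this point passes through or below $(s',t')$, whereas $(s',t)$ lies above $(s',t')$. Thus $(s',t')\in R\cap\{s\le\xi_0\}$. The claim follows by induction.

Summing over $i=0,\dots,k-2$ shows that the part of $Z_{2k-1}(R)$ in the upper left region $\{t>g(s)\}$ has area at most $(k-1)\operatorname{Vol}(R\cap\{s\le\xi_0\})$.

Reflections in the coordinate axes commute with taking zigzags, and $(\xi_0,1)$ is the leftmost top point of $R$. The corresponding part in the upper right region therefore has area at most $(k-1)\operatorname{Vol}(R\cap\{s\ge\xi_0\})$. So the two upper regions contribute at most $(k-1)\operatorname{Vol}(R)$ together, and the same holds for the two lower regions.

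Finally, each point of $I^2\setminus R$ lies in one of the four regions, according to the signs of the normal of a separating line. Adding $\operatorname{Vol}(R)$ completes the proof. ∎

## 4 A lower bound on the number of LPs

Let $G=(A\cup B,E)$ be a bipartite graph on $\{1,\dots,n\}$ without cycles of length at most $2k$. Let $R$ be a tight polygon of positive area with centroid $o$, and put
$$K=\{x\in I^n\mid (x_a,x_b)\in R\ \text{ for all } ab\in E,\ a\in A,\ b\in B\}.\tag{2}$$
The next lemma shows that aggregating many of these constraints is of use for only a bounded number of edges.

**Lemma 1.** Let $0<\delta<1$ and $Z'=\delta o+(1-\delta)Z_{2k+1}(R)$. There are polytopes $K^e$, $e\in E$, with $K\subseteq K^e\subseteq I^n$ such that

1. the projection of $K^e$ onto the two variables of $e$ contains $Z'$, and
2. each linear inequality valid for $K$ is valid for all but at most $3k/\delta$ of the $K^e$.

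*Proof.* Fix $e=ab$ and a vertex $z$ of $Z_{2k+1}(R)$. Choose a walk $y_0,\dots,y_{2k+1}$ in $\Gamma_R$ with $z=(y_0,y_{2k+1})$.

Let $\rho(v)$ be the distance from $a$ to $v$ in $G-e$, truncated at $2k$ for $v\in A$ and at $2k+1$ for $v\in B$. The girth assumption gives $\rho(b)=2k+1$. Along every edge other than $e$, the value of $\rho$ changes by exactly one. Hence the point $x^z$ with $x^z_v=y_{\rho(v)}$ projects to $z$ and satisfies all constraints of (2), except possibly that of $e$.

Let $x^\circ$ have the value $o_1$ on $A$ and $o_2$ on $B$. Define $K^e$ as the convex hull of $K$ and the points $\delta x^\circ+(1-\delta)x^z$ for all vertices $z$. This gives the first property.

Now let $\psi(x)\ge0$ be valid for $K$. By Farkas' lemma,
$$\psi(x)=\psi_0(x)+\sum_{e=ab\in E}\psi_e(x_a,x_b)$$
with affine functions $\psi_0\ge0$ on $I^n$ and $\psi_e\ge0$ on $R$. Put $\lambda_e=\psi_e(o)$ and $\lambda=\sum_e\lambda_e$.

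The centroid of a planar convex body has the classical property $o-\frac12(R-o)\subseteq R$. It implies $\psi_e\le3\lambda_e$ on $R$. Moreover,
$$z=(y_0,y_1)-(y_2,y_1)+(y_2,y_3)-\dots+(y_{2k},y_{2k+1})$$
is an affine combination of points of $R$ with $k$ negative signs. Therefore $\psi_e(z)\ge-3k\lambda_e$, and
$$\psi\big(\delta x^\circ+(1-\delta)x^z\big)\ge\delta\lambda-3k\lambda_e .$$
So the inequality can fail on $K^e$ only if $\lambda_e>\delta\lambda/(3k)$. This holds for at most $3k/\delta$ edges. ∎

**Theorem 2.** Let $k\ge1$ be an integer, let $1\le\alpha<2k+1$, and let $0<\delta<1-\sqrt{\alpha/(2k+1)}$. Then
$$Q(n,\alpha)\ge\frac{\delta}{9k}\,\gamma_k(n).$$

*Proof.* Take $G$ with $\gamma_k(n)$ edges. Let $R$ be the strip (1), with $r$ so small that $\operatorname{Vol}(Z')>\alpha\operatorname{Vol}(R)$.

Fix a correct answer to every LP call on $K$. On $K^e$, give the same answer whenever its inequality is valid for $K^e$, and any correct answer otherwise. The copied answers are correct because $K^e$ lies between $K$ and the returned half-space.

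Run an algorithm on $K$ and on $K^e$ with the same random choices. With probability at least $2/3$, the first run returns a polygon for $e$ of area at most $\alpha\operatorname{Vol}(R)$. With probability at least $2/3$, the second run returns one that contains $Z'$. The runs thus differ with probability at least $1/3$.

They can differ only if the run on $K$ receives an inequality that is invalid for $K^e$. Let $q$ be the expected number of calls on $K$. Summing over $e$ and applying Lemma 1 gives $3kq/\delta\ge|E|/3$. ∎

For the factor of [11], we may take $k=1$ and $\delta=1/6$. This gives
$$\lfloor n^2/4\rfloor/54\ \le\ Q(n,2)\ \le\ 2n^2 .$$

**Remark 1.** Lemma 1 also gives a statement that needs no access model. Choose fewer than $\delta\gamma_k(n)/(3k)$ inequalities valid for the polytope in the proof, with full knowledge of it. Together with the variable bounds, they define a polytope that contains some $K^e$. Its projections therefore do not form an $\alpha$-approximation.

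## 5 Computing all projections with few LPs

We first treat projections of one prescribed shape. We then reduce the general problem to a constant number of shapes at each scale.

### 5.1 Testing a prescribed shape

Fix $k$ and a tight polygon $R$. Let $A$ and $B$ be disjoint index sets, where each index $v$ carries an affine function $x_v$ that maps $K$ into $I$. Write $K_{ab}=\{(x_a,x_b)\mid x\in K\}$. We view the pairs $ab\in A\times B$ as edges. An edge is

- *refuted* once we have found $x\in K$ with $(x_a,x_b)\notin R$,
- *certified* once we have established $K_{ab}\subseteq Z_{2k-1}(R)$, and
- *settled* in either case.

For $x\in K$, regard $x_v$ as a vertex of $\Gamma_R$, on the left for $v\in A$ and on the right for $v\in B$. Let $D_x(v,w)$ be the distance between $x_v$ and $x_w$ in $\Gamma_R$. Then $x$ refutes $ab$ if and only if $D_x(a,b)>1$. To certify $ab$ is to show that $D_x(a,b)\le2k-1$ for all $x\in K$.

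Let $u$ be an index, let $W$ be a nonempty subset of one side, and let $1\le j\le k$. We require $j$ to be even if $u$ and $W$ are on the same side, and odd otherwise. In the corresponding copies of $I$, the pairs $(s,t)$ at distance at most $j$ form a polygon
$$\{(s,t)\mid\varphi(s,t)\le0\ \text{ for all }\varphi\in\Phi\}.$$
The number of affine functions in $\Phi$ is bounded in terms of $k$ and the number of vertices of $R$. For each $s\in I$, the admissible $t$ form a nonempty interval.

The procedure $\operatorname{Test}(u,W,j)$ solves
$$\max\{\theta\mid x\in K,\ \ \theta\le\varphi(x_u,x_w)\ \text{ for all } w\in W\}$$
for each $\varphi\in\Phi$. It *fails* if some optimal value is positive and *passes* otherwise. The outcome does not depend on which optimal solutions are returned. We omit the braces if $W$ is a singleton, and we skip tests of the wrong parity. Tests have three properties.

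**(T1)** A failing test returns $x\in K$ with $D_x(u,w)>j$ for all $w\in W$. This point refutes an edge on every walk of length $j$ from $u$ to $W$.

**(T2)** If the test passes, then for each $x\in K$ some point of $\operatorname{conv}\{x_w\mid w\in W\}$ is within distance $j$ of $x_u$.

Indeed, the intervals $\{t\mid\varphi(x_u,t)\le0\}$ have a common point, and each of them meets this convex hull. Finitely many pairwise intersecting intervals have a common point.

**(T3)** If $\operatorname{Test}(u,W,k-1)$ passes and $\operatorname{Test}(v,w,k)$ passes for all $w\in W$, then $uv$ is certified.

To see this, note that on the side of $W$, the points within distance $k$ of $x_v$ form an interval. It contains every $x_w$, and hence the point given by (T2).

### 5.2 Settling many pairs at once

We work in an almost regular subgraph of the unsettled edges.

**Lemma 2** (after [12]). Consider a bipartite graph with $N_0\ge2$ vertices and $m$ edges. Let $L=\lceil\log_2N_0\rceil$ and suppose that $\Delta=\lfloor m/(N_0L)\rfloor\ge1$. Then there is a nonempty subgraph with all degrees in $[\Delta/4,\Delta]$.

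*Proof.* Pass to a subgraph of minimum degree at least $L\Delta$. Its larger side $Y$ has at most $|Y|$ neighbors. Shrink $Y$ to a minimal nonempty set with this property, and keep only $Y$ and its neighbors. By minimality and Hall's theorem, this graph has a perfect matching. Remove the matching and repeat with the current $Y$.

Each step lowers the degrees in $Y$ by one, so we obtain $L\Delta$ disjoint matchings with nested vertex sets. Divide them into $L$ consecutive blocks of size $\Delta$. In some block, the last matching is at least half as large as the first. The union of this block has maximum degree at most $\Delta$ and average degree at least $\Delta/2$. It therefore contains a subgraph of minimum degree at least $\Delta/4$. ∎

**Lemma 3.** For every $k\ge2$ there are $c,\sigma_0>0$ with the following property. Let $H$ be a graph of unsettled edges with $N$ vertices and all degrees in $[\Delta/4,\Delta]$, and suppose that $\sigma=\Delta/N^{1/k}\ge\sigma_0$. Then there is a randomized round that, in expectation, makes at most five tests and settles at least $c\sigma$ edges of $H$.

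*Proof.* Put
$$T=N^{1/k},\qquad\beta=4^{1-k},\qquad\eta=\frac{\beta^2}{768k^2}.$$
Then $\Delta=\sigma T$. Since $\Delta\le N$, we have $T^{k-1}\ge\sigma$. We choose $\sigma_0$ so that $T\ge k^2$ and $\sigma\ge64/\beta$.

A *$j$-walk* is a directed walk of length $j$ in $H$, with repetitions allowed. Walks of length $0$ and $1$ are *light*. For $j\ge2$, a $j$-walk is *admissible* if all its proper subwalks are light. Let $\mu_j(w,v)$ be the number of admissible $j$-walks from $w$ to $v$. Such a walk is *light* if $\mu_j(w,v)\le\sigma^{j-1}$ and *heavy* otherwise.

Thus, for $j\ge1$, at most $\sigma^{j-1}$ light $j$-walks lead from one given vertex to another. Now let $2\le j\le k$, and fix an edge and a position. Since $H$ is bipartite, the position determines the direction of the edge in a walk from $w$. Counting light prefixes and suffixes shows that at most $\sigma^{j-2}$ admissible $j$-walks from $w$ to $v$ use this edge in this position. By (T1),
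$$\text{a failing }\operatorname{Test}(w,v,j)\text{ refutes at least }\ \frac{\mu_j(w,v)}{k\,\sigma^{j-2}}\ \text{ edges of }H.\tag{3}$$

We distinguish two cases. Which one applies depends only on $H$.

**Case 1:** *For some $2\le j<k$, some vertex $w$ starts $M\ge\eta\Delta^j/T$ heavy $j$-walks.*

Let $Y$ be the set of their endpoints. Then $M=\sum_{v\in Y}\mu_j(w,v)\ge|Y|\sigma^{j-1}$. Let $Y'$ be the set of $v\in Y$ for which $\operatorname{Test}(w,v,j)$ would pass. The round has two steps.

(a) Draw $v\in Y$ with probability $\mu_j(w,v)/M$ and run $\operatorname{Test}(w,v,j)$.

(b) With probability $1/|Y|$, do the following. Determine $Y'$ by $|Y|$ tests. Then run $\operatorname{Test}(w,u,j+1)$ for the $|Y|$ vertices $u$ on the side opposite to $Y$ that have the most neighbors in $Y'$. If that side is smaller, use all of it.

The expected number of tests is at most three. If at least half of the $M$ walks end outside $Y'$, then by (3), step (a) refutes at least $\sigma/(2k)$ edges in expectation. So assume that at least half end in $Y'$.

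In step (b), the test of $u$ settles every edge $uv$ with $v\in Y'$. If it passes, then $D_x(u,v)\le2j+1\le2k-1$ for all $x\in K$. If it fails, the returned point has $D_x(w,u)>j+1$ and $D_x(w,v)\le j$, so $D_x(u,v)>1$.

Let $U$ be the set of vertices with at least $\eta\sigma/4$ neighbors in $Y'$. At most $\Delta^{j-1}\eta\sigma/4\le M/4$ of the walks end with a step from outside $U$ into $Y'$. Hence at least $M/4$ of them end with a step from $U$ into $Y'$. Each edge is the last step of at most $\sigma^{j-2}$ of them, so at least $\sigma|Y|/4$ edges join $U$ and $Y'$.

Step (b) tests either all of $U$ or $|Y|$ vertices of $U$. Either way it settles at least $\eta\sigma|Y|/4$ edges when executed, and so at least $\eta\sigma/4$ in expectation.

**Case 2:** *For all $2\le j<k$, every vertex starts fewer than $\eta\Delta^j/T$ heavy $j$-walks.*

A shortest subwalk that is not light is heavy. Choosing its length and position and then extending it gives
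$$\begin{aligned}
\#\{(k-1)\text{-walks that are not light}\}&\le k^2\eta N\Delta^{k-1}/T,\\
\#\{k\text{-walks that are not admissible}\}&\le k^2\eta N\Delta^{k}/T.
\end{aligned}\tag{4}$$

There are at least $\beta N\Delta^{k-1}$ walks of length $k-1$, so at least $\beta N\Delta^{k-1}/2$ are light. This has two consequences. First, there are at most $N^2\sigma^{k-2}$ light $(k-1)$-walks, and therefore
$$\sigma\le2T/\beta.\tag{5}$$
Second, at least $\beta N/4$ vertices start at least $\beta\Delta^{k-1}/4$ light $(k-1)$-walks each. Call these vertices *rich*.

We now select walks at random, without any LP call. Draw vertices $w_1,\dots,w_{\lceil T\rceil}$ independently and uniformly, and put $h=\lceil\beta\sigma/16\rceil$. In step $i$, each vertex $u$ proposes at most one light $(k-1)$-walk from $u$ to $w_i$, each of them with probability $\sigma^{2-k}$. It accepts the proposal if it has accepted fewer than $h$ walks so far and the proposal shares no edge with them. In each step, a given light $(k-1)$-walk is proposed with probability
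$$p=\frac1{N\sigma^{k-2}}=\frac{\sigma}{T\Delta^{k-1}}.$$
Call $u$ *full* if it accepts $h$ walks, and let $W_u$ be the set of their endpoints.

As long as $u$ is not full, its accepted walks use at most $k\beta\sigma/16$ edges. Each edge lies on at most $k\Delta^{k-2}$ of the $(k-1)$-walks from $u$. Since $T\ge k^2$, at most $\beta\Delta^{k-1}/8$ walks are blocked. A rich vertex that is not yet full therefore accepts a walk with conditional probability at least $\beta\sigma/(8T)$ in each step.

Compare this process with a binomial variable of mean at least $\beta\sigma/8\ge8$. By Chebyshev's inequality, a rich vertex becomes full with probability at least $1/2$. So the expected number of full vertices is at least $\beta N/8$.

The round has three steps.

(a) Draw an ordered pair $(v,w)$ of vertices uniformly and run $\operatorname{Test}(v,w,k)$.

(b) Draw a vertex $u$ uniformly. If it is full, run $\operatorname{Test}(u,W_u,k-1)$.

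(c) With probability $1/(TN)$, run $\operatorname{Test}(v,w_i,k)$ for all $v$ and $i$, and run $\operatorname{Test}(u,W_u,k-1)$ for all full $u$.

Step (c) consists of at most $3TN$ tests, so the expected total is at most five. We show that one of the three steps makes enough progress.

Suppose that at least $\eta N\Delta^k/\sigma=\eta N^2\sigma^{k-1}$ admissible $k$-walks have endpoints $(v,w)$ for which $\operatorname{Test}(v,w,k)$ would fail. By (3), step (a) then refutes at least $\eta\sigma/k$ edges in expectation. So assume that there are fewer. Call a $k$-walk *bad* if it is not admissible or the test of its endpoints would fail. By (4) and (5), the number of bad walks is at most
$$\frac{3k^2\eta}{\beta}\cdot\frac{N\Delta^k}{\sigma}.\tag{6}$$

Next, a failing $\operatorname{Test}(u,W_u,k-1)$ of a full vertex refutes at least $h$ edges, because the accepted walks are edge-disjoint. If the expected number of full vertices whose test would fail is at least $\beta N/16$, then step (b) refutes at least $\beta^2\sigma/256$ edges in expectation.

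Otherwise, the expected number of full vertices whose test would pass is at least $\beta N/16$. In expectation, these vertices $u$ yield at least $\beta N\Delta/64$ ordered pairs $(u,v)$ with $v$ adjacent to $u$.

Call such a pair *spoiled* if putting $v$ in front of some accepted walk of $u$ gives a bad walk. A given walk is accepted with probability at most $2Tp$. By (6), the expected number of spoiled pairs is at most
$$\frac{6k^2\eta}{\beta}N\Delta=\frac{\beta N\Delta}{128}.$$
By (T3), step (c) certifies every pair that is not spoiled. When executed, it thus settles at least $\beta N\Delta/256$ edges in expectation. Its contribution to the round is at least $\beta\sigma/256$. ∎

**Lemma 4.** Let $N_0=|A|+|B|\ge2$. All pairs in $A\times B$ can be settled with $O(N_0^{1+1/k}\log^2N_0)$ LP calls in expectation. The constant depends only on $k$ and the number of vertices of $R$.

*Proof.* A single pair is settled by $\operatorname{Test}(a,b,1)$, which proves the case $k=1$.

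For $k\ge2$, put $M_0=N_0^{1+1/k}\lceil\log_2N_0\rceil$. While the number $m$ of unsettled pairs is at least $2\sigma_0M_0$, apply Lemmas 2 and 3. Here $\sigma\ge m/(2M_0)$, so each round settles in expectation at least a fraction $c/(2M_0)$ of the remaining pairs.

The probability that more than $i$ rounds are needed is therefore at most $N_0^2(1-c/(2M_0))^i$. Hence the expected number of rounds is $O(M_0\log N_0)$. Settle the last $O(M_0)$ pairs one by one. ∎

### 5.3 All shapes and scales

Apply OBBT. Projections that involve a fixed variable equal their bounding boxes, so we discard fixed variables and rescale the others to the range $I$. Let $V$ index the functions $x_i$ and $-x_i$, and put $\nu=|V|\le2n$. On $V$, consider the pseudometric
$$d(a,b)=\max_{x\in K}|x_a-x_b|\le2.$$
It tells us the resolution at which a projection must be approximated.

**Lemma 5.** Let $a$ index $x_i$. For one of the two choices of $b$ indexing $\pm x_j$, we have $\operatorname{Vol}(K_{ab})\ge d(a,b)/2$.

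*Proof.* Since $K_{ab}$ is tight, $K_{ab}-K_{ab}$ contains points $(2,2p)$ and $(2q,2)$ with $p,q\in I$. Choose the sign so that $p+q\ge0$. By symmetry, assume that $p\ge q$.

The segment from $(2,2p)$ to the midpoint $(1+q,1+p)$ meets the diagonal, and $s+t\ge2$ holds on it. Thus $K_{ab}$ contains two points that differ by $(1,1)$.

The function $t-s$ takes both nonnegative and nonpositive values on $K_{ab}$, so its range has length at least $d(a,b)$. The convex hull of the two points, a maximizer, and a minimizer has area at least $d(a,b)/2$. ∎

We cannot afford to compute $d$, but a crude estimate suffices to separate the scales.

**Lemma 6.** With $O(\nu\log\nu)$ LP calls in expectation, one can compute a spanning tree $\mathcal T$ on $V$ and the $d$-lengths of its edges such that the path lengths satisfy $d\le d_{\mathcal T}\le2\nu^3d$.

*Proof.* We split $V$ recursively. Given $S\subseteq V$ with $|S|\ge2$, fix $v_0\in S$. For each of $\lceil\log_2(2\nu)\rceil$ independent uniform sign vectors $\zeta$, maximize and minimize $\sum_{v\in S}\zeta_v(x_v-x_{v_0})$ over $K$.

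Among the returned points, take the point $x$ whose values $x_v$, $v\in S$, have the largest range. Sort these values and split $S$ into two nonempty parts at a largest gap. Join the trees of the two parts by any edge, and compute its length with two calls.

Some $\bar x\in K$ and $v\in S$ satisfy $|\bar x_v-\bar x_{v_0}|\ge\operatorname{diam}(S)/2$. With probability at least $1/2$, a random signed sum at $\bar x$ is at least this large in absolute value. So, except with probability $1/(2\nu)$, the chosen range is at least $\operatorname{diam}(S)/(2\nu)$ and the gap is at least $\operatorname{diam}(S)/(2\nu^2)$.

With probability at least $1/2$, this holds for all splits. Every pair $a,b$ separated by the split of $S$ then satisfies
$$d_{\mathcal T}(a,b)\le\nu\operatorname{diam}(S)\le2\nu^3|x_a-x_b|.$$
The inequality between the outer terms can be checked without LP calls, and it implies $d_{\mathcal T}(a,b)\le2\nu^3d(a,b)$. Restart if it fails for some pair. ∎

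Let $0<\varepsilon\le1$ and $\delta=1/\lceil256k/\varepsilon\rceil$. For each *scale* $r\in\{2,1,\frac12,\dots\}$, we define clusters and templates.

A *cluster* is a component of the forest of tree edges of length at most $\delta r/\nu$. Its diameter is at most $\delta r$. A cluster is *active* if it is incident to a tree edge with length in $(\delta r/\nu,\,2\nu^3r]$.

In the coordinates $(s,t-s)$, divide the parallelogram $\{|s|\le1,\ |t-s|\le2r\}$ into $8/\delta^2$ closed cells of size $\delta\times\delta r$. A *template* is a tight polygon obtained by intersecting $I^2$ with the convex hull of some cells. The number of templates and their numbers of vertices are bounded in terms of $\delta$ alone.

> **Algorithm 1: All two-dimensional projections**
>
> 1. Apply OBBT, rescale, and compute the tree of Lemma 6.
> 2. For each pair $a,b$ with $d_{\mathcal T}(a,b)=0$, record the diagonal $\{s=t\}\cap I^2$ as a candidate.
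> 3. For each scale $r$ with active clusters, choose one representative of each active cluster. For each template $R$ of this scale:
>    - Apply Lemma 4, where $A$ and $B$ are two copies of the set of representatives.
>    - For each certified pair $a'b'$, record $Z_{2k-1}(R)+[-\delta r,\delta r]^2$ as a candidate for all pairs $a,b$ in the clusters of $a',b'$.
> 4. Return as $P_{ij}$ a polygon of least area among the candidates for $(x_i,x_j)$ and the reflected candidates for $(x_i,-x_j)$.

**Theorem 3.** Fix an integer $k\ge1$ and $0<\varepsilon\le1$. For every nonempty polytope $K\subseteq\mathbb R^n$, Algorithm 1 returns a $(2k-1+\varepsilon)$-approximation with probability one. It makes $O(n^{1+1/k}\log^3n)$ LP calls in expectation, and each polygon has $O(1)$ vertices. The constants depend only on $k$ and $\varepsilon$.

*Proof.* Every candidate for $a,b$ contains $K_{ab}$, because each variable differs from its representative by at most $\delta r$ on $K$. Every candidate has $O(1)$ vertices.

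To find a small candidate, choose $a,b$ as in Lemma 5. If $d(a,b)=0$, then step 2 records the exact projection. Otherwise take the scale with $r/2<d(a,b)\le r$, so that $\operatorname{Vol}(K_{ab})\ge r/4$.

The indices $a$ and $b$ lie in different clusters. All edges on their tree path have length at most $2\nu^3r$, so both clusters are active. Their representatives satisfy $d(a',b')\le r+2\delta r\le2r$. Hence the cells that meet $K_{a'b'}$ define a template $R\supseteq K_{a'b'}$. For this template, $a'b'$ cannot be refuted, so it is certified.

We now estimate the resulting candidate. If a planar convex set has horizontal and vertical widths $\omega_1$ and $\omega_2$, then adding $[-p,p]\times[-q,q]$ increases its area by $2p\omega_2+2q\omega_1+4pq$. Each of the following steps therefore increases the area by at most $16\delta r$:

- passing from $K_{ab}$ to $K_{a'b'}\subseteq K_{ab}+[-\delta r,\delta r]^2$;
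- passing from $K_{a'b'}$ to $R$, which lies in $K_{a'b'}+[-\delta,\delta]\times[-\delta r,\delta r]$ in the area-preserving coordinates $(s,t-s)$, where $\omega_1=2$ and $\omega_2\le4r$;
- adding $[-\delta r,\delta r]^2$ to $Z_{2k-1}(R)$.

By Theorem 1, the area of the candidate is at most
$$(2k-1)\big(\operatorname{Vol}(K_{ab})+32\delta r\big)+16\delta r\ \le\ (2k-1+256k\delta)\operatorname{Vol}(K_{ab}).$$
Since $256k\delta\le\varepsilon$, this proves the approximation guarantee.

It remains to count the calls. Let $n_r\le\nu$ be the number of active clusters at scale $r$. Each tree edge activates at most two clusters at each of $O(\log(\nu/\delta))$ scales. Hence $\sum_rn_r=O(n\log n)$. By Lemmas 4 and 6, the expected number of calls is
$$O(n\log n)+O\Big(n^{1/k}\log^2n\sum_rn_r\Big)=O(n^{1+1/k}\log^3n).\qquad\blacksquare$$

Theorems 2 and 3, together with the bounds on $\gamma_k$ from Section 2, give the table in the introduction.

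**Corollary 1.** Fix an integer $k\ge1$ and $2k-1<\alpha<2k+1$. Then
$$\Omega(\gamma_k(n))\le Q(n,\alpha)\le O(n^{1+1/k}\log^3n).$$
The lower bound is $\Omega(n^{1+2/(3k)})$ for every $k$. It is $\Omega(n^{1+1/k})$ for $k\in\{1,2,3,5\}$, and for every $k$ for which the girth conjecture holds.

**Remark 2.** Theorem 3 counts LP calls, not running time. Its constant is large, mainly because of the $2^{O(k^2/\varepsilon^2)}$ templates. We have not implemented the algorithm and make no claim about its practical performance.

## 6 Conclusion

When a linear relaxation is accessed through LP calls, the quadratic effort of Müller, Serrano, and Gleixner cannot be avoided for their area factor $2$, or for any fixed factor below $3$. Just above $3$, about $n^{3/2}$ LPs suffice for all pairs. Larger constant factors bring the exponent arbitrarily close to the exponent $1$ of OBBT. Both bounds come from the same object, the zigzag of a projection.

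Several questions remain. We have not determined $Q(n,\alpha)$ at the odd integers themselves, nor whether the logarithmic factors or the randomization are needed. For $k\notin\{1,2,3,5\}$, the exact exponent is conditional on the girth conjecture. Finally, trilinear terms lead to the analogous problem for three-dimensional projections, where it is not clear what should replace the zigzag.
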